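# A Randomized Quasi-Polynomial Time Algorithm for Bisubmodular and Submodular Function Minimization Using Only Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata showed that a submodular function can be minimized in polynomial time by adding, subtracting, and comparing its values, and McCormick and Fujishige did the same for bisubmodular functions. We take away addition and subtraction as well, so that the algorithm learns only which of two sets has the smaller value. We give a randomized algorithm that finds an exact minimizer of any real-valued bisubmodular function on $n$ elements from such comparisons, with probability at least $1-2^{-n}$, in time $2^{O(\log^{15} n)}$. This bound covers all computation, not just the comparisons, and is independent of the function values. The domain can be any explicitly given signed ring family, so general submodular function minimization is a special case. Whether polynomial time is possible remains open.

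## 1 Introduction

We first explain why comparisons are the natural step beyond fully combinatorial algorithms. Then we review earlier work, state our result, and outline the paper.

### 1.1 Motivation

Let $E$ be a set of $n$ elements. We identify a *signed set* with a vector in $3^E=\{0,\pm1\}^E$, and a subset of $E$ with its incidence vector. For signed sets $X$ and $Y$, let $X\sqcap Y$ keep the entries on which they agree and be zero elsewhere, and let $X\sqcup Y$ be the sign vector of $X+Y$. A *signed ring family* is a family $\mathcal R\subseteq 3^E$ closed under both operations. A function $f:\mathcal R\to\mathbb R$ is *bisubmodular* if

$$f(X)+f(Y)\ge f(X\sqcap Y)+f(X\sqcup Y)\quad\text{for all }X,Y\in\mathcal R. \tag{1}$$

Minimizing $f$ is the problem of bisubmodular function minimization (BSFM). We call an instance *unsigned* if $\mathcal R\subseteq\{0,1\}^E$. Then the two operations are intersection and union, and the problem is submodular function minimization (SFM).

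Much work on these problems has aimed to do less arithmetic on the values of $f$. In a strongly polynomial algorithm the number of operations is independent of the values. A *fully combinatorial* algorithm also avoids multiplication and division. But the minimizers of $f$ depend only on how $f$ orders $\mathcal R$, which suggests the following problem.

**Ordinal BSFM:** Given $\mathcal R$, and an oracle that tells for $X,Y\in\mathcal R$ whether $f(X)\le f(Y)$, find a minimizer of the bisubmodular function $f$.

The usual algorithms prove optimality by a convex combination of greedy vectors, and comparisons do not determine such a combination. For example, let $E=\{a,b\}$, $f(\emptyset)=f(E)=0$, $f(\{a\})=1$, and $f(\{b\})=t>1$. The greedy vectors are $(1,-1)$ and $(-t,t)$. The multipliers that combine them to zero depend on $t$, but no comparison does. So an algorithm for Ordinal BSFM must do without this device. McCormick and Fujishige [17, Section 5] asked for algorithms that avoid it.

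### 1.2 History and Main Result

The first polynomial algorithms for SFM [12] and BSFM [19] used the Ellipsoid Method. Combinatorial strongly polynomial SFM algorithms are due to Schrijver [22] and to Iwata, Fleischer, and Fujishige [15]; see Ene and Nguyen [8] for a recent speedup. Iwata [14] gave a fully combinatorial one. For BSFM, Fujishige and Iwata [10] found a combinatorial weakly polynomial algorithm, and McCormick and Fujishige [17] found strongly polynomial and fully combinatorial ones. All of these subtract function values.

Cohen-Addad et al. [5] studied combinatorial optimization with a comparison oracle. They showed that polynomially many comparisons suffice for any linear objective, though possibly with exponential time. They gave efficient algorithms for several problems, including minimum cut in simple unweighted graphs, and raised the question for submodular objectives. Fox and Woodruff [9] find a nontrivial minimizer of a *symmetric* submodular function in polynomial time with $O(n^3)$ comparisons. Balcan, Vitercik, and White [3] use comparisons to learn submodular functions approximately. Ordinal relaxations of submodularity are studied in [11, 18]. We know of no published subexponential-time algorithm that solves general SFM or BSFM from comparisons.

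Our result is the following.

**Main Result (Theorem 3.8):** A randomized algorithm solves Ordinal BSFM over any explicitly given signed ring family, with probability at least $1-2^{-n}$, in time $2^{O(\log^{15}n)}$.

No symmetry, integrality, or bound on $f$ is assumed. The running time is quasi-polynomial rather than polynomial, and we have not tried to reduce the exponent.

Several ingredients have a history. Passing from approximate to exact minimization by shrinking a ring family follows [6, 15, 17], though we must do it without seeing a number. Repeatedly choosing terminals and obtaining either a flow or a sparse cut is the pattern of the cut-matching game [16]. Setting aside poorly connected elements resembles expander pruning [21]. Our measure of progress comes from perceptron algorithms [4, 13]. The main new step writes an average of unknown greedy vectors as a combination, with small total weight, of vectors that comparisons do reveal.

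### 1.3 Organization of the Paper

Section 2 collects the facts we need about signed ring families. Sections 3.1–3.6 show how to minimize $f$ approximately, given exact solutions of somewhat smaller instances. Section 3.7 makes the minimization exact and solves the recursion. Section 4 gives two consequences, and Section 5 lists open questions.

## 2 Background on Bisubmodularity

### 2.1 Preliminaries

We write $X\sqsubseteq Y$ if $X\sqcap Y=X$, and $\chi^e$ for the unit vector of $e\in E$. The *composition* $X\circ Y=X\sqcup(X\sqcup Y)$ equals $X$ on the support of $X$ and equals $Y$ elsewhere. When $f\ge0$, inequality (1) gives

$$f(X\sqcap Y),\ f(X\sqcup Y)\le f(X)+f(Y),\qquad f(X\circ Y)\le 2f(X)+f(Y). \tag{2}$$

The minimizers of a bisubmodular function form a signed ring family. A *separable convex* function $\sum_e\pi_e(Y_e)$, meaning that $\pi_e(1)+\pi_e(-1)\ge2\pi_e(0)$ for each $e$, is bisubmodular.

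A *rank function* on a set $B$ is a nondecreasing submodular function $\rho$ with $\rho(\emptyset)=0$. Given an order of $B$, its *greedy vector* assigns to $e$ the marginal $\rho(T+e)-\rho(T)$, where $T$ is the set of predecessors of $e$. This vector is nonnegative, sums to $\rho(B)$, and sums to at most $\rho(T')$ on every $T'\subseteq B$ [7].

Our algorithm is recursive. From now on $E$ is the ground set of the current instance and $d=|E|$, while $n\ge d$ is the size of the original instance. We set

$$\ell=\lceil\log_2 n\rceil,\qquad \varepsilon=n^{-4}.$$

We assume that $n$ exceeds a suitable absolute constant, since otherwise we can enumerate.

### 2.2 Representing Signed Ring Families

A *pattern* prescribes the entries of a signed set on one or two elements. The *table* of $\mathcal R$ lists the patterns that occur in its members, of which there are at most $9d^2$. The next lemma shows that the table determines $\mathcal R$, as in the Baker–Pixley theorem [2]. We say that $\mathcal R$ is *explicitly given* when we have its table.

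**Lemma 2.1** *Let $Y\in3^E$. Suppose that for all $e,e'\in E$ some $Y^{ee'}\in\mathcal R$ agrees with $Y$ on $e$ and $e'$. Then $Y\in\mathcal R$. If moreover $f\ge0$ on $\mathcal R$, then $f(Y)\le\sum_{e,e'}f(Y^{ee'})$.*

**Proof:** If $Y=0$, then $Y=\sqcap_e Y^{ee}$. Otherwise, for each $e$ in the support of $Y$ put $D^e=\sqcap_{e'}Y^{ee'}$. Then $D^e\sqsubseteq Y$ and $D^e_e=Y_e$, so $Y=\sqcup_e D^e$. In both cases the bound follows from (2). ■

We need some routine computations that do not involve $f$. Delete the elements on which $\mathcal R$ is constant. The table then gives the implications among signed elements, which form the graph representation of $\mathcal R$ from [1, 20]. Given this graph, an integer-valued bisubmodular function with known values can be minimized over $\mathcal R$ in polynomial time [17, Theorem 3.5]. We apply this only to explicit separable convex functions $\pi$ with small integer values. It lets us compute the following in polynomial time.

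- *The table of the minimizers of $\pi$.* The pattern $Y_e=a$, $Y_{e'}=b$ belongs to it exactly when a minimizer of $5\pi(Y)+|Y_e-a|+|Y_{e'}-b|$ has that pattern.
- *The smallest member containing a given signed set, if there is one, and hence a maximal chain of $\mathcal R$.*

A short maximal chain means that the instance is really a small one.

**Lemma 2.2** *Let $Y^0\sqsubset\dots\sqsubset Y^k$ be a maximal chain of $\mathcal R$. Every $Y\in\mathcal R$ has the form $Y^0+\sum_{i=1}^k y_i(Y^i-Y^{i-1})$ with $y\in\{0,\pm1\}^k$, and the map $Y\mapsto y$ preserves $\sqcap$ and $\sqcup$. So the instance is equivalent to one with $k$ elements. The new instance is unsigned if all members of $\mathcal R$ lie below a single signed set.*

**Proof:** Maximality gives $Y^0\sqcap Y=Y^0$ and $Y^k\circ Y=Y^k$. Thus $Y$ contains $Y^0$ and vanishes outside the support of $Y^k$.

Let $C$ be the support of $Y^i-Y^{i-1}$. The two members

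$$(Y\sqcap Y^i)\sqcup Y^{i-1}\quad\text{and}\quad\big((Y\sqcup Y^i)\sqcap Y^i\big)\sqcup Y^{i-1}$$

lie between $Y^{i-1}$ and $Y^i$, so each equals one of these. The first shows that $Y$ agrees with $Y^i$ on all or none of $C$. The second shows that $Y$ is opposite to $Y^i$ on all or none of $C$. This gives the stated form, and the other claims follow at once. ■

### 2.3 Extending $f$ to All Signed Sets

Let $\mathcal R\neq\emptyset$, and let $\omega>0$ satisfy $|f(X)-f(Y)|\le\omega$ on $\mathcal R$. For $X\in3^E$ define

$$\bar f(X)=\min_{Y\in\mathcal R}\{f(Y)+2\omega\|X-Y\|_1\}.$$

A member $Y$ attaining this minimum is a *source* of $X$, and it has $f(Y)\le\bar f(X)$. To *pin* an element is to prescribe its entry.

**Lemma 2.3** *The function $\bar f$ is bisubmodular, has the same minimum as $f$, and satisfies $\max\bar f-\min\bar f\le5d\omega$. Without knowing $\omega$, we can reduce the following tasks in polynomial time to comparisons of $f$ and to instances of Ordinal BSFM for $f$.*

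*(a) Minimizing $\bar f$ with $k$ elements pinned, and finding a source of the minimizer, takes one instance with at most $d-k/2$ elements.*

*(b) Comparing two values of $\bar f$ takes two instances with at most $d/2$ elements.*

*(c) Minimizing $\bar f$ over an interval $\{X: T\sqsubseteq X\sqsubseteq M\}$ takes one instance with at most $d/2$ elements and one unsigned instance with at most $d$ elements.*

*If $\mathcal R$ is unsigned, then so are all these instances.*

**Proof:** For $a,a'\in\{0,\pm1\}$, both $a\sqcap a'$ and $a\sqcup a'$ are nondecreasing functions of $a+a'$, and their sum is $a+a'$. Hence

$$|a\sqcap a'-b\sqcap b'|+|a\sqcup a'-b\sqcup b'|=|a+a'-b-b'|\le|a-b|+|a'-b'|.$$

So $F(X,Y)=f(Y)+2\omega\|X-Y\|_1$ is bisubmodular in the pair $(X,Y)$, and therefore its partial minimum $\bar f$ is bisubmodular. The claims about its minimum and range are immediate.

(a) Let $\pi(Y)$ be the $\ell_1$ distance from $Y$ to the prescribed entries on the pinned elements. We must minimize $f+2\omega\pi$ over $\mathcal R$, and then overwrite the pinned entries of the solution. As $\pi$ is integer-valued, this amounts to minimizing $f$ over the family of minimizers of $\pi$.

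Take a maximal chain of that family. Changing a pinned entry from zero to nonzero changes $\pi$ by $\pm1$. So each step of the chain involves an even number of pinned elements, and the chain has at most $(d-k)+k/2$ steps. Now apply Lemma 2.2.

(b) Find sources using (a) with $k=d$. Compare the two distances, and if they are equal compare the sources.

(c) Find a source $Y^M$ of $M$. If $X\sqsubseteq M$, then $F(X\sqcup M,Y\sqcup Y^M)\ge\bar f(M)=F(M,Y^M)$. By (1) we get $F(X,Y\sqcap Y^M)\le F(X,Y)$, so only members $Y\sqsubseteq Y^M$ need be considered. Among these we first minimize the distance to the interval, which is separable convex, and then minimize $f$. By Lemma 2.2 the last step is an unsigned instance. Return the point of the interval nearest to its solution. ■

## 3 The New BSFM Algorithm

### 3.1 Basic Framework

Until Section 3.7, $f$ is either bisubmodular on all of $3^E$ (the *signed case*) or submodular on all of $\{0,1\}^E$ (the *unsigned case*). We assume that $d>\ell^3$ and put

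$$m=\lfloor d/(160\ell)\rfloor,$$

so that $d/m\le320\ell$. We may use three *helper operations*, which Lemma 2.3 will supply:

1. Compare two values of $f$.
2. Minimize $f$ with at least $m/2$ elements pinned.
3. In the signed case, minimize $f$ over an interval.

A constant function needs no work. Otherwise we shift and scale $f$, for the analysis only, so that $\min f=0$ and $\max f=1$. We fix a minimizer $S$. Our goal is to find a set of value at most $\varepsilon$.

The algorithm explores a tree whose nodes are vectors $x$. The analysis follows the correlation of $x$ with $S$, which the algorithm cannot evaluate. At a node we use the large entries of $x$ to choose terminals, and from these we compute polynomially many children. We will show that one of three things happens:

- we meet a set of value at most $\varepsilon$;
- we meet a set cheap enough to let us set some elements aside; or
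- some child has a correlation that is larger by a factor $1+1/\ell^{O(1)}$.

The correlation is bounded, so exploring to polylogarithmic depth forces one of the first two outcomes. The second is needed only $O(d\ell)$ times.

### 3.2 Terminals and Their Flux

A *configuration* $\sigma$ consists of three disjoint *blocks* $P,Q,R\subseteq E$ with $P\ne\emptyset$, and a sign $\sigma_e=\pm1$ for each of their elements. These elements are the *terminals*. Put $L=P\cup Q$.

- In the signed case, $R=\emptyset$ and the signs are arbitrary.
- In the unsigned case, $R\ne\emptyset$, and the signs are $+1$ on $L$ and $-1$ on $R$.

A set $Y$ *respects* $\sigma$ if $\sigma_eY_e\ge0$ for every terminal $e$. In the unsigned case this says that $Y\cap R=\emptyset$. For nonempty $T$ define

$$r(T)=\min\{f(Y): Y\text{ respects }\sigma,\ Y_e=\sigma_e\text{ for }e\in T\}\qquad(T\subseteq L),$$

$$r'(T)=\min\{f(Y): L\subseteq Y\subseteq E-T\}\qquad(T\subseteq R),$$

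and put $r(\emptyset)=r'(\emptyset)=0$. Applying (1) to minimizing sets, and using $f\ge0$ for empty intersections, shows that $r$ and $r'$ are rank functions. We write

$$H_P=r(P),\qquad H=r(L).$$

Then $H_P\le H\le1$, and in the unsigned case $H=r'(R)$. Deleting terminals only relaxes constraints, so it cannot increase $H_P$ or $H$.

Each block gets its own rank function: $\rho_P(T)=r(T)$, $\rho_Q(T)=r(P\cup T)-r(P)$, and $\rho_R(T)=r'(T)$. Order each block and take its greedy vector. Multiplying by the signs, and putting zero on non-terminals, gives a *flux vector* $g\in\mathbb R^E$.

**Lemma 3.1** *(a) The absolute values of a flux vector $g$ sum to $H_P$ on $P$ and to $H$ on $L$. In the unsigned case they also sum to $H$ on $R$. Moreover $\langle g,S\rangle\le0$.*

*(b) Suppose that $|L|\ge m/2$, and in the unsigned case also that $|R|\ge m/2$. Then for $T\ne\emptyset$, a set attaining $r(T)$ or $r'(T)$ can be found with at most two helper operations.*

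**Proof:** (a) Write $|g|(T)=\sum_{e\in T}|g_e|$. On $L$ the vector $|g|$ is a greedy vector of $r$, and on $R$ it is one of $r'$. This gives the sums. Let $M$ attain $r(L)$. Since $f(S)=0$,

$$H\ge f(S\sqcap M)+f(S\sqcup M).$$

In the signed case let $L^+$ and $L^-$ be the sets of terminals with $S_e=\sigma_e$ and $S_e=-\sigma_e$, respectively. Both $S\sqcap M$ and $S\sqcup M$ respect $\sigma$. The first equals $\sigma$ on $L^+$, and the second equals $\sigma$ on $L-L^-$. Hence

$$H\ge r(L^+)+r(L-L^-)\ge|g|(L^+)+H-|g|(L^-)=H+\langle g,S\rangle.$$

In the unsigned case we similarly get

$$H\ge r(L\cap S)+r'(R-S)\ge |g|(L\cap S)+H-|g|(R\cap S)=H+\langle g,S\rangle.$$

(b) In the unsigned case each minimization pins all of $R$ or all of $L$. In the signed case first find $M$ by pinning $L$. If $Y$ is feasible for $r(T)$, then $M\sqcup Y$ equals $\sigma$ on $L$. So $f(M\sqcup Y)\ge f(M)$, and hence $f(M\sqcap Y)\le f(Y)$. Therefore $r(T)$ is the minimum of $f$ over the interval from $\sigma|_T$ to $M$. ■

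### 3.3 Expressing Flux by Known Vectors

We cannot compute a flux vector. But for a fixed $T$ we can sort the marginals $\rho(T+e)-\rho(T)$, because this only compares the values $\rho(T+e)$. A sorted nonnegative vector is a nonnegative combination of the incidence vectors of its prefixes. The next subroutine uses this idea. It favors elements with small marginals, which keeps the total weight of the combination small.

**Subroutine** SAMPLE$(B)$
Applies to a block $B$ of a configuration $\sigma$. Produces an order of $B$ and a list of *atoms*.

1. Set $T=\emptyset$. While $T\ne B$, repeat Steps 2–5.
2. Let $j=|B-T|$. Sort $B-T$ as $e_1,\dots,e_j$ by nonincreasing $\rho_B(T+e)$, breaking ties by a fixed order.
3. Let $\beta=20\ell/j$, and let $p_1,\dots,p_j$ be probabilities with $p_{i+1}=(1+\beta)p_i$.
4. For $k=1,\dots,j$, output the atom $h^k=\sum_{i\le k}(p_i/p_k)\,\sigma_{e_i}\chi^{e_i}$.
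5. Choose $e_i$ with probability $p_i$, append it to the order, and add it to $T$.

Every atom has $\|h\|_\infty\le1$. Independently of the order, draw $J\in\{1,\dots,|B|\}$ with $\Pr[J\ge j]=1/j$. We call the last $J$ elements of the order a *random tail* of $B$. Its expected size is at most $1+\ln n\le\ell$. Define

$$\delta_B=\mathbb E\,[\rho_B(B)-\rho_B(B-\text{tail})].$$

A *run* on $\sigma$ is one call of SAMPLE on each nonempty block. Let $g(\sigma)$ be the expected flux vector of the resulting orders.

**Lemma 3.2** *The atoms of a run can be given weights $\lambda(h)\ge0$, always of total at most $d$, so that $g(\sigma)=\mathbb E\sum_h\lambda(h)h$ and*

$$w(\sigma):=\mathbb E\sum_h\lambda(h)\le20\ell\sum_B\delta_B+n^{-9}.$$

**Proof:** Consider an iteration with $j$ elements left. Let the marginals be $a_1\ge\dots\ge a_j\ge a_{j+1}=0$, and put $\lambda(h^k)=(a_k-a_{k+1})p_k$. Then

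$$\sum_k\lambda(h^k)h^k=\sum_ip_ia_i\sigma_{e_i}\chi^{e_i},$$

which is the conditional expectation of what this iteration adds to the flux vector. The weights total at most $a_1\le1$.

We claim that

$$p_k\le\beta\sum_{i\le k}p_i+n^{-10}. \tag{3}$$

This is trivial if $\beta\ge1$. If $\beta<1$, then $p_k=p_1+\beta\sum_{i<k}p_i$, and $p_1\le(1+\beta)^{-(j-1)}\le2^{-\beta(j-1)}\le2^{-10\ell}$. This proves (3).

Multiplying (3) by $a_k-a_{k+1}$ and summing gives $\sum_k\lambda(h^k)\le(20\ell/j)\sum_ip_ia_i+n^{-10}$. Let $\mu_j$ be the expected marginal of the element chosen when $j$ elements are left. Then the expected weight from block $B$ is at most $20\ell\sum_j\mu_j/j+|B|n^{-10}$. Finally, $\sum_j\mu_j/j=\sum_j\Pr[J\ge j]\,\mu_j=\delta_B$. ■

The algorithm never learns the weights $\lambda(h)$.

### 3.4 Trimming a Configuration

By Lemma 3.2, $w(\sigma)$ is large only when deleting a random tail would substantially reduce $H_P$ or $H$. These numbers cannot shrink substantially very often before they reach $\varepsilon$. So we delete random tails for a while.

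A *starting configuration* has block sizes $1\le b_P\le m$ and $b_Q,b_R\in\{0,m\}$, with $b_P+b_Q\ge m$.

**Subroutine** TRIM$(\sigma)$
Applies to a starting configuration. Repeat the following $\tau=\lfloor m/(4\ell)\rfloor$ times, stopping early if some block $B$ has fewer than $b_B/2$ elements.

1. *Report* the current configuration.
2. Choose block $B$ with probability $b_B/(3m)$. With the remaining probability choose no block.
3. Delete a random tail of the chosen block.

Lemma 3.1(b) applies to every reported configuration. Put $K_0=2^{15}\ell^3$. We call a reported configuration *flat* if $H_P>\varepsilon$ and

$$w(\sigma)\le K_0\left(\frac{H_P}{b_P}+\frac Hm\right). \tag{4}$$

**Lemma 3.3** *With probability at least $1/4$, TRIM reports a configuration that is flat or has $H_P\le\varepsilon$.*

**Proof:** The expected number of elements deleted from a nonempty block $B$ is at most $\tau\ell\, b_B/(3m)\le b_B/12$. By Markov's inequality $B$ loses more than half of its elements with probability at most $1/6$. So TRIM stops early with probability at most $1/2$.

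Put $H_Q=H_R=H$. Call an iteration *active* if its configuration and all earlier ones have $H_P>\varepsilon$. If an active iteration deletes a tail from $B$, let

$$\Delta=\frac{\rho_B(B)-\rho_B(B-\text{tail})}{H_B}\le1,$$

and let $\Delta=0$ if it deletes nothing.

Suppose that the next iteration is also active. The definitions of the rank functions show that the new value of $H_B$ is at most $(1-\Delta)H_B$. Neither $H_P$ nor $H$ increases, so $\ln H_P+\ln H$ falls by at least $\Delta$. During active iterations this quantity lies in $[2\ln\varepsilon,0]$. Allowing for the last active iteration, the values $\Delta$ therefore sum to at most $2\ln(1/\varepsilon)+1\le8\ell$.

Given the current configuration, the expectation of $\Delta$ is

$$\Gamma=\sum_B\frac{b_B}{3m}\cdot\frac{\delta_B}{H_B}.$$

So the sum of $\Gamma$ over active iterations has expectation at most $8\ell$, and it exceeds $32\ell$ with probability at most $1/4$.

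Thus with probability at least $1/4$, TRIM does not stop early and this sum is at most $32\ell$. Suppose that this happens and that no reported configuration has $H_P\le\varepsilon$. Then all $\tau$ iterations are active, and one of them has $\Gamma\le32\ell/\tau\le256\ell^2/m$. For that configuration, $\delta_B\le768\ell^2H_B/b_B$ for every nonempty block. Since $H/m\ge n^{-5}$, Lemma 3.2 gives (4). ■

### 3.5 Covers and the Choice of Terminals

We will take $P$ from the large entries of $x$. When there are few of these, $Q$ and $R$ serve as padding, so that the helper operations apply. Then we need the flux on $P$ to be significant compared with the flux on the padding. To arrange this we set aside elements with too little flux, and take the padding from elements that were set aside at an earlier stage.

A *cover* $Z$ records elements that have been set aside. It has a *value* $v(Z)$.

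- In the signed case $Z$ is a signed set. It covers its support, and $v(Z)=f(Z)$.
- In the unsigned case $Z$ is a pair of sets $(Z^+,Z^-)$. It covers $Z^+\cup Z^-$, and $v(Z)=\max\{f(Z^+),f(E-Z^-)\}$, where the term of an empty part is omitted.

The empty cover has value $0$ by convention. Let $|Z|$ denote the number of covered elements. Values of covers of the same size can be compared using the oracle.

Put $I=5\ell$, and for $i=0,\dots,I$ put

$$\phi_i=2^{-i},\qquad s_i=d/4-4im\ \ge d/8.$$

A cover $Z$ is *$i$-good* if $v(Z)\le\phi_i|Z|$ and, in the unsigned case, it leaves at least $3d/8$ elements uncovered. For $i\ge1$ we call $(A,Z)$ an *$i$-pair* if

- $A$ is $(i-1)$-good with $|A|\ge s_{i-1}$, and
- $Z$ is $i$-good with $|Z|<s_i$.

The algorithm cannot recognize an $i$-pair, so it will try all pairs that it has stored.

Fix an $i$-pair, and let $U$ be the set of elements not covered by $Z$. Then $|U|\ge3d/4$. Let $\mathcal V$ be the space of vectors supported on $U$, where in the unsigned case we also require the entries to sum to zero. Put $q=2\ell$. For a nonzero $x\in\mathcal V$ define

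$$z_e=x_e^{\,q-1},\qquad \kappa=\frac{\|z\|_1}{160\ell d},$$

and call $e$ *large* if $|z_e|\ge\kappa$.

The next subroutine selects a sign. In the unsigned case we describe only the positive sign. For the negative sign we pass to the function $f(E-\cdot)$, the vector $-x$, and the covers with their parts exchanged, and translate the results back. This is a symmetry of the whole argument, because $\langle-y,E-S\rangle=\langle y,S\rangle$ for $y\in\mathcal V$.

**Subroutine** CHOOSE$(x,A,Z)$
Returns a starting configuration in $U$, in which $P$ has the signs of $x$.

1. *(Spread case.)* If $m$ large elements have the same sign, let $P$ be $m$ of them and let $Q=\emptyset$. In the unsigned case let $R$ be $m$ elements of $U$ with $z_e\le\kappa/2$.
2. *(Concentrated case.)* Otherwise let $P$ be a nonempty set of large elements of one sign such that $|z_e|\ge\|z\|_1/(4\ell|P|)$ on $P$. Take the padding from elements of $U$ that are not large:
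   - In the signed case let $Q$ be $m$ elements of the support of $A$, with the signs of $A$.
   - In the unsigned case choose $Q$ and $R$ of size $m$ with $Q\subseteq A^\circ\subseteq E-R$, where $A^\circ$ is $A^+$ or $E-A^-$.

Given a configuration $\sigma$ in $U$, let $Y$ attain $r(P)$. We define a cover EXTEND$(Z,\sigma)$ as follows. In the signed case it is $Y\circ Z$. In the unsigned case it is $(Z^+\cup Y,Z^-)$ if $|Y\cap U|\le|U|/2$, and $(Z^+,Z^-\cup(E-Y))$ otherwise.

Put $K=640K_0\ell d/m=O(\ell^5)$.

**Lemma 3.4** *Let $(A,Z)$ be an $i$-pair and $0\ne x\in\mathcal V$. Then CHOOSE can be carried out. If TRIM, applied to its output, reports a flat configuration $\sigma$, then either*

*(a) EXTEND$(Z,\sigma)$ is $i$-good and larger than $Z$, or*

*(b) $\langle z,g(\sigma)\rangle\ge w(\sigma)\|z\|_1/K$.*

**Proof:**

**The spread case can be carried out:** Only $R$ needs checking. Since $x$ sums to zero, at least $|U|/3\ge m$ elements of $U$ have $x_e\le\|x\|_\infty/2$. For these, $z_e\le2^{1-q}\|z\|_1\le\kappa/2$.

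**The concentrated case can be carried out:** The large elements carry at least half of $\|z\|_1$, so those of one sign carry at least a quarter. Sort them by decreasing $|z_e|$. Since $\sum_{j\le d}1/j\le\ell$, for some $j$ the $j$th one has $|z_e|\ge\|z\|_1/(4\ell j)$. Take the first $j$ as $P$, and note that $j<m$.

The cover $A$ covers at least $4m$ elements of $U$, and fewer than $2m$ elements are large. This gives $Q$ in the signed case. In the unsigned case it gives $m$ usable elements in one part of $A$. At least $3d/8-d/4-2m\ge m$ further usable elements lie in neither part of $A$. These two groups, in the appropriate order, are $Q$ and $R$, and $f(A^\circ)\le v(A)$.

**The spread case gives (b):** Here $H_P=H$. Lemma 3.1(a) gives $\langle z,g(\sigma)\rangle\ge H\kappa/2$, and (4) gives $w(\sigma)\le2K_0H/m$. These imply (b).

For the rest of the proof we are in the concentrated case, and $P,Q,R$ are the blocks of $\sigma$.

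**If $H_P\le\phi_i|P|/2$, then (a) holds:** In the signed case $Y\circ Z$ covers at least $|P|$ new elements. By (2) its value is at most $v(Z)+2H_P\le v(Z)+\phi_i|P|$.

In the unsigned case the new cover gains all of $P$ or all of $R$, and $|R|\ge m/2\ge|P|/2$. By (2) its value is at most $v(Z)+\phi_i|P|/2$. It leaves at least $|U|/2\ge3d/8$ elements uncovered.

**If $H_P>\phi_i|P|/2$, then (b) holds:** The set $Y\circ A$, or $Y\cup A^\circ$ in the unsigned case, is feasible for $r(L)$. Also $\phi_i<4H_P/b_P$, because $|P|\ge b_P/2$. So by (2),

$$H\le v(A)+2H_P\le2\phi_id+2H_P\le10\,d\,H_P/b_P.$$

The flux on the padding has total absolute value at most $2H$, and so

$$\langle z,g(\sigma)\rangle\ge\frac{H_P\|z\|_1}{4\ell b_P}-2H\kappa\ge\frac{H_P\|z\|_1}{8\ell b_P}.$$

On the other hand, (4) gives $w(\sigma)\le11K_0(d/m)H_P/b_P$. These imply (b). ■

### 3.6 Searching for an Approximate Minimizer

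Let $\Pi$ be the orthogonal projection onto $\mathcal V$. On vectors supported on $U$ it is the identity in the signed case, and it subtracts the mean over $U$ in the unsigned case. In the unsigned case the nonzero entries of an atom all have the same sign. So in both cases $\|\Pi h\|_\infty\le1$ for every atom $h$. Also, $\Pi g(\sigma)=g(\sigma)$ by Lemma 3.1(a). Put

$$\theta=\frac1{4qK},\qquad D=\lceil64qK^2\ell\rceil=O(\ell^{12}).$$

**Subroutine** SEARCH$(A,Z)$
Applies to any two covers with $|Z|\le d/4$.

1. Record a minimizer of $f$ with $U$ pinned to $0$. In the unsigned case also record one with $U$ pinned to $1$.
2. The *roots* are the vectors $\pm\chi^e$ in the signed case, and $\chi^e-\chi^{e'}$ with $e\ne e'$ in the unsigned case, for $e,e'\in U$. Explore the tree below each root to depth $D$, applying Steps 3–5 at every node $x$.
3. Call CHOOSE$(x,A,Z)$. If it cannot be carried out, $x$ is a leaf. Otherwise call TRIM on its output $n^2$ times independently.
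4. For each reported configuration $\sigma$, record a set attaining $r(P)$ and the cover EXTEND$(Z,\sigma)$.
5. For each reported $\sigma$, make $n^{10}$ independent runs. For each atom $h$ obtained, make $x-\theta\|x\|_\infty\Pi h$ a child of $x$.

Each node has $n^{O(1)}$ children. All nodes are nonzero vectors in $\mathcal V$, with rational entries of polynomial length. We measure the progress of a node by its *correlation*

$$\gamma(x)=\langle x,S\rangle/\|x\|_q\le d.$$

**Lemma 3.5** *Suppose that $\gamma(x)\ge1/2$, and that $\sigma$ is flat and satisfies Lemma 3.4(b). Then with probability at least $n^{-8}$, one run on $\sigma$ yields a child $x'$ with*

$$\gamma(x')\ge\left(1+\frac1{32qK^2}\right)\gamma(x).$$

**Proof:** Consider the linear functional

$$\psi(y)=\|x\|_\infty\left(\frac{\langle z,y\rangle}{\|x\|_q^q}-\frac{\langle S,y\rangle}{\langle S,x\rangle}\right).$$

We have $\|x\|_q^q\le\|x\|_\infty\|z\|_1\le d\|x\|_q^q$. Hence $\psi(y)\le3d$ whenever $\|y\|_\infty\le1$. Lemmas 3.1(a) and 3.4(b) give $\psi(g(\sigma))\ge w/K$, where $w=w(\sigma)$.

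Call an atom *useful* if $\psi(\Pi h)\ge1/(2K)$, and let $p$ be the probability that a run contains a useful atom. By Lemma 3.2,

$$\frac wK\le\psi(g(\sigma))=\mathbb E\sum_h\lambda(h)\psi(\Pi h)\le\frac w{2K}+3d^2p.$$

Since $w\ge\|g(\sigma)\|_\infty\ge H/d>\varepsilon/d$, we get $p\ge\varepsilon/(6Kd^3)\ge n^{-8}$.

Now let $h$ be useful, $u=-\theta\|x\|_\infty\Pi h$, and $x'=x+u$. By Hölder's inequality, the second derivative of $\frac12\|\cdot\|_q^2$ in direction $u$ is at most $(q-1)\|u\|_q^2$. This gives the standard bound

$$\|x'\|_q^2\le\|x\|_q^2+2\|x\|_q^{2-q}\langle z,u\rangle+(q-1)\|u\|_q^2.$$

As $d^{2/q}\le2$, we have $\|u\|_q^2\le2\theta^2\|x\|_q^2$. Using $\sqrt{1+t}\le1+t/2$, we obtain

$$\frac{\|x'\|_q}{\|x\|_q}\le1+\frac{\langle z,u\rangle}{\|x\|_q^q}+q\theta^2.$$

Therefore

$$\frac{\langle x',S\rangle}{\langle x,S\rangle}-\frac{\|x'\|_q}{\|x\|_q}\ge\theta\,\psi(\Pi h)-q\theta^2\ge\frac1{16qK^2}.$$

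Dividing by $\|x'\|_q/\|x\|_q\le2$ finishes the proof. ■

**Lemma 3.6** *If $(A,Z)$ is an $i$-pair, then with probability $1-2^{-\Omega(n^2)}$, SEARCH$(A,Z)$ records a set of value at most $\varepsilon$ or an $i$-good cover larger than $Z$.*

**Proof:** If $S$ is zero on $U$, or if we are in the unsigned case and $U\subseteq S$, then Step 1 finds a minimizer. Otherwise some root has $\gamma\ge1/2$.

Consider any node with $\gamma\ge1/2$. By Lemmas 3.3–3.5, except with probability $(3/4)^{n^2}+e^{-n^2}$, processing it either records what we want or produces a child whose correlation is larger by the factor in Lemma 3.5. Follow such children down from the root. After $D$ of them the correlation would be at least $2^{2\ell}/2>d$, which is impossible. ■

**Subroutine** APPROX
Stores, for each size, a cover of least value among those recorded so far.

1. Record the empty cover and an arbitrary cover of size $\lceil d/4\rceil$.
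2. Repeat for $Id$ rounds: call SEARCH$(A,Z)$ for all pairs of stored covers with $|Z|\le d/4$, and then update the stored covers.
3. Return the best of all recorded sets, including the sets that define the values of recorded nonempty covers.

**Theorem 3.7** *Under the assumptions of Section 3.1, APPROX uses $2^{O(\ell^{13})}$ time and helper operations. With probability $1-2^{-\Omega(n^2)}$ it returns $Y$ with*

$$f(Y)-\min f\le\varepsilon(\max f-\min f).$$

**Proof:** There are polynomially many calls of SEARCH, each with $n^{O(D)}$ nodes. This gives the time bound.

Since $f\le1$, the two initial covers form a $1$-pair. Whether a cover is $i$-good depends only on its size and value, so updates never destroy goodness.

Suppose that an $i$-pair $(A,Z)$ is stored at the start of a round, and that the event of Lemma 3.6 occurs for it. Then either we are done, or after the round we store an $i$-good cover $Z'$ with $|Z'|>|Z|$. If $|Z'|<s_i$, we have an $i$-pair with a larger second member. If $|Z'|\ge s_i$ and $i<I$, then $Z'$ and the empty cover form an $(i+1)$-pair.

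So within $Id$ rounds we are done or we store a nonempty $I$-good cover. Its value is at most $\phi_Id\le\varepsilon$, and so it supplies the required set. ■

### 3.7 Exact Minimization

We return to an arbitrary instance $(\mathcal R,f)$ with $d$ elements. Strongly polynomial algorithms shrink $\mathcal R$ when some number exceeds a threshold. We cannot test thresholds. Instead we sort approximate minimizers, and discard just enough of the worst ones that the rest generate a smaller family.

**Ordinal BSFM Algorithm (BSFM-ORD)**

1. If $d\le\ell^3$, solve the instance by enumeration and stop.
2. While $\mathcal R\ne\emptyset$, repeat Steps 3 and 4.
3. For each pattern $c$ in the table of $\mathcal R$, let $\mathcal R_c$ be the family of members having pattern $c$. Run APPROX on the extension $\bar f$ of the restriction of $f$ to $\mathcal R_c$, using Lemma 2.3 and recursion for the helper operations. Let $Y^c$ be a source of the output. If the instance is unsigned, use $\bar f$ on $\{0,1\}^E$ only.
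4. Sort the sets $Y^c$ by increasing value of $f$. Replace $\mathcal R$ by the signed ring family generated by the longest initial segment that does not generate $\mathcal R$.
5. Return the best $Y^c$ seen in any iteration.

**Theorem 3.8** *Let $f$ be a real-valued bisubmodular function on an explicitly given nonempty signed ring family with $n$ elements. Using $f$ only through comparisons of its values, BSFM-ORD runs in time $2^{O(\log^{15}n)}$ and returns a minimizer with probability at least $1-2^{-n}$.*

**Proof:** Until the last paragraph we assume that every call of APPROX achieves the guarantee of Theorem 3.7.

**Step 4 is well defined and takes polynomial time:** The whole list exhibits every pattern of $\mathcal R$, so it generates $\mathcal R$ by Lemma 2.1. The empty segment generates the empty family.

The table of a generated family is found by closing the generators' patterns under $\sqcap$ and $\sqcup$, separately for each pair of elements. A pair has nine possible patterns, so eight rounds of closing suffice. In particular, each pattern of the generated family occurs in an expression with at most $2^8$ occurrences of generators.

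**There are $O(d^2)$ iterations:** Each iteration makes $\mathcal R$ strictly smaller. By Lemma 2.1 it removes a pattern from the table.

**If $f$ is not constant on $\mathcal R$, then Step 4 keeps every minimizer:** Shift $f$ so that its minimum on $\mathcal R$ is $0$, and let $\omega>0$ be its maximum there. Use this $\omega$ in Lemma 2.3, and put $\eta=5d\varepsilon\omega$. By Theorem 3.7, $f(Y^c)\le\eta$ for every pattern $c$ that occurs in a minimizer.

The sets $Y^c$ of value at most $\eta$ form an initial segment. Let $\mathcal R'$ be the family that they generate. By Lemma 2.1, $\mathcal R'$ contains every minimizer. By (2), each pattern of $\mathcal R'$ occurs in a member of value at most $2^8\eta$. By Lemma 2.1 again, every member of $\mathcal R'$ has value at most

$$2^8d^2\eta\le1280\,\omega/n<\omega.$$

So $\mathcal R'\ne\mathcal R$, and the segment chosen in Step 4 contains this one.

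**The output is a minimizer:** The family eventually becomes empty. So in some iteration it still contains a minimizer and $f$ is constant on it. Every $Y^c$ of that iteration is a minimizer.

**The running time is $2^{O(\ell^{15})}$:** Let $T_u(d)$ and $T_s(d)$ bound the time for unsigned and general instances with at most $d$ elements. Enumeration costs $2^{O(\ell^3)}$. Apart from recursion, one call of BSFM-ORD takes time $W=2^{O(\ell^{13})}$, and it makes at most $W$ recursive calls.

By Lemma 2.3, each recursive call is of one of two kinds. Either it has at most

$$d'=d-m/4\le\left(1-\frac1{1280\ell}\right)d$$

elements, or it is an unsigned call with at most $d$ elements made from the signed case. Unsigned instances make only unsigned calls. Hence

$$T_u(d)\le W\big(1+T_u(d')\big),\qquad T_s(d)\le W\big(1+T_u(d)+T_s(d')\big).$$

Both recurrences have depth $O(\ell^2)$. So $T_u(n)$, and then also $T_s(n)$, is $W^{O(\ell^2)}=2^{O(\ell^{15})}$.

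**The error probability is at most $2^{-n}$:** Theorem 3.7 holds whichever minimizers the helper operations return. So the probability that a given call of APPROX is the first to fail is $2^{-\Omega(n^2)}$. All our random choices have rational probabilities of polynomial length, and can be simulated with fair bits to within $2^{-n^2}$. A union bound over $2^{O(\ell^{15})}$ events completes the proof. ■

## 4 Extensions of Ordinal BSFM

### 4.1 Finding All Minimizers

The minimizers form a signed ring family, so Lemma 2.1 shows that their table describes all of them. A pattern $c$ belongs to this table exactly when the minimum over $\mathcal R_c$ equals the minimum over $\mathcal R$. Thus $O(n^2)$ calls of BSFM-ORD give the following.

**Corollary 4.1** *In the setting of Theorem 3.8, the table of the family of all minimizers can be found from comparisons in time $2^{O(\log^{15}n)}$, with probability $1-O(n^22^{-n})$.* ■

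### 4.2 Objectives Measured on an Unknown Scale

Suppose that we can evaluate $u(X)=\varphi(f(X))$, where $f$ is bisubmodular and $\varphi$ is an unknown strictly increasing function. Then $u$ need not satisfy (1), so the usual algorithms do not apply to it. But comparing values of $u$ is the same as comparing values of $f$.

**Corollary 4.2** *Every strictly increasing transform of a submodular or bisubmodular function on an explicitly given signed ring family can be minimized with $2^{O(\log^{15}n)}$ time and evaluations, with probability at least $1-2^{-n}$. The transform need not be known or continuous.* ■

In particular, suppose that such an objective is given by a circuit. Then minimizing it is not NP-hard, unless every problem in NP has a randomized quasi-polynomial algorithm.

## 5 Conclusions and Open Questions

We have shown that the order of the values of a submodular or bisubmodular function suffices to minimize it exactly in randomized quasi-polynomial time. Convex combinations of greedy vectors still appear, but only in the analysis. The algorithm itself handles only vectors built from sorted lists of elements.

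The main open question is whether Ordinal BSFM, or even its unsigned case, can be solved in polynomial time. Our algorithm loses in two separate places. SEARCH tries every atom, because it cannot tell which ones are useful. Also, the helper operations lead to a recursion of polylogarithmic depth. A polynomial algorithm along these lines would have to remove both losses. The reduction in Section 3.7 makes only $O(d^4)$ calls for approximate minimizers, so it is not an obstacle.

We also do not know how to derandomize SAMPLE, since the weights whose expectation matters are hidden from the algorithm. Finally, BSFM-ORD does not produce a proof that its answer is optimal. It would be interesting to know whether polynomially many comparisons always suffice to certify a minimizer.
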